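# Closeness Testing of Symmetric Markov Chains with an Estimated Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work shows how to test, from a single trajectory, whether a symmetric Markov chain on $n$ states equals a given reference chain or is $\epsilon$-far from it in the spectral distance of Daskalakis, Dikkala and Gravin. Often, however, the reference is known only through a trajectory of its own, and this two-sample problem was left open. We solve it by estimating the reference from its trajectory and analysing the estimate through discounted visits. When the two trajectories start from a common, arbitrary state, a length of order $n^{3/2}/\epsilon$ is necessary and sufficient. The bound has no logarithmic factor, needs no restart, and involves no mixing or hitting time. For constant $\epsilon$, it is polynomially larger than the $O(n^{4/3})$ that suffices with independent transitions. We also show that no finite length suffices if the common start, the symmetry, or the exact null hypothesis is removed.

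## 1 Introduction

Deciding whether two datasets come from the same source is a basic statistical task, known as *closeness testing*. It is well understood for independent samples [Batu et al. 2013; Chan et al. 2014; Daskalakis, Kamath and Wright 2018]. Many datasets are instead trajectories, such as the logs of two copies of a system that cannot be reset. The classical tests for Markov chains are asymptotic [Anderson and Goodman 1957; Billingsley 1961]. They apply once every state has been visited many times, which may take arbitrarily long.

Daskalakis, Dikkala and Gravin [2018] began the finite-sample study. Building on Kazakos [1978], they defined a spectral distance that measures how quickly two chains can be told apart from a worst-case common initial state. For symmetric chains and a *known* reference, they proved a lower bound of order $n/\epsilon$, and an upper bound that also depends on the hitting time.

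Cherapanamjeri and Bartlett [2019] removed the hitting time and obtained $\widetilde O(n/\epsilon^4)$, by partitioning the reference chain into well-connected parts. Fried and Wolfer [2022] and Wolfer and Watanabe [2023] extended this to reversible chains, under conditions on their stationary distributions. Another line of work measures distance with a matrix norm, and its bounds involve mixing or cover times [Wolfer and Kontorovich 2020; Chan et al. 2021].

All the tests for the spectral distance take the transition matrix of the reference as input. The version where both chains are seen only through trajectories is one of the open questions of Daskalakis, Dikkala and Gravin, and we know of no finite-sample bound for it. It has a new difficulty: two trajectories of the *same* chain may spend nearly all their time in different places. Estimation without mixing assumptions has been studied recently [arXiv:2612.27428], but estimating each chain does not by itself give a test, because the spectral distance violates the triangle inequality.

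Simão, Laroche and Tachet des Combes [2020] met a similar obstacle in batch reinforcement learning, where safe policy improvement required a known baseline policy. They substituted its maximum likelihood estimate (MLE). They then controlled the substitution through the discounted visits of independent trajectories with a common start, without requiring accuracy in every state. Analogously, *we test closeness with an estimated reference, and use discounted visits to find a region where the estimate is good enough.*

We make three contributions:

1. We prove that two independent trajectories of a symmetric chain from a common start overlap well: the set of states that both visit often is either large or hard to leave (Section 3).
2. We give a polynomial-time test that uses trajectories of length $O(n^{3/2}/\epsilon)$ (Section 3.1).
3. We prove a matching lower bound, and show that three natural relaxations of the problem are unsolvable (Section 4).

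Together, these results determine the sample complexity up to an absolute constant.

## 2 Background

This section fixes the notation, states the results we borrow, and defines the problem.

### 2.1 Preliminaries

The state space $\mathcal X$ has $n\ge2$ elements. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, and $\|\cdot\|$ for the Euclidean norm. For a matrix $G$, sets $U,V\subseteq\mathcal X$ and a function $f:\mathcal X\to\mathbb R$, let

$$
G(U,V)=\sum_{x\in U,\,y\in V}G(x,y),\qquad 
\mathcal E_G(f)=\sum_{x,y}G(x,y)\big(f(x)-f(y)\big)^2 .
$$

Let $P$ be a symmetric stochastic matrix, possibly reducible. All its states are recurrent, and $\mathcal E_P(f)=2f^\top(I-P)f$. The difficulty of leaving a set $U$ is measured by

$$
\lambda(U)=\min\left\{\frac{\mathcal E_P(f)}{2\|f\|^2}\ :\ f\neq0,\ f=0\text{ outside }U\right\},\qquad\lambda(\emptyset)=\infty .
$$

This is the smallest eigenvalue of $I-P_U$, where $P_U$ is the restriction of $P$ to $U$. It can only decrease when $U$ grows. If $\lambda(U)>0$, the chain started at $x\in U$ leaves $U$ almost surely. Its expected number of visits to $x$ before leaving is $(I-P_U)^{-1}(x,x)\le1/\lambda(U)$.

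Given $\gamma\in(0,1)$, a *discounted trajectory* is $X_0,\dots,X_T$, where $T$ is independent of the chain and $\mathbb P(T\ge t)=\gamma^t$. The discounted sum of visits is

$$
d(x,y)=\sum_{t\ge0}\gamma^tP^t(x,y),\qquad g(x)=d(x,x).
$$

Let $h(x,y)$ be the probability that a discounted trajectory from $x$ visits $y$. Given that it does, its number of visits to $y$ is geometric with mean $g(y)$. The matrix $d$ is symmetric and positive definite, and the constant vector is an eigenvector with eigenvalue $1/(1-\gamma)$. Therefore

$$
h(x,y)\,g(y)=h(y,x)\,g(x),\qquad g(x)\ge\frac1{n(1-\gamma)} .\tag{1}
$$

We use two published results. For $x\ne y$ with $P(x,y)>0$, let $q(x,y)\ge P(x,y)$ be the probability that the chain started at $x$ reaches $y$ before returning to $x$.

**Fact 2.1** (Foster 1949; see Lyons and Peres 2016, Chapters 2 and 4). *The number $1/q(x,y)$ is the effective resistance between $x$ and $y$ for the conductances $P$. In particular $q(x,y)=q(y,x)$. Moreover, summing over ordered pairs,*

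$$
\sum_{x\ne y:\ P(x,y)>0}\frac{P(x,y)}{q(x,y)}\le2n .
$$

**Fact 2.2** (Tropp 2012). *Let $Y_1,\dots,Y_J$ be independent random symmetric $n\times n$ matrices with $\mathbb Ee^{Y_j}$ finite. For every $\ell>0$,*

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_j\big(Y_j-\log\mathbb Ee^{Y_j}\big)\Big)\ge\ell\Big)\le ne^{-\ell}.
$$

This form follows by applying Tropp's Corollary 3.3, $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$, once for each $j$, and then Markov's inequality.

### 2.2 Closeness Testing

The distance of Daskalakis, Dikkala and Gravin is

$$
\operatorname{Dist}(P,Q)=1-\rho\big(\sqrt{P\circ Q}\big),
$$

where $\rho$ is the spectral radius and $\sqrt{P\circ Q}$ has entries $\sqrt{P(x,y)Q(x,y)}$.

Both $P$ and $Q$ are symmetric and unknown. The tester sees a trajectory $X_0,\dots,X_m$ of $P$ and an independent trajectory $X'_0,\dots,X'_m$ of $Q$. As in the scenario that motivates the distance, both start from the same state, which the tester does not choose. The tester must

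- accept with probability at least $2/3$ if $P=Q$;
- reject with probability at least $2/3$ if $\operatorname{Dist}(P,Q)\ge\epsilon$.

Let $m^*(n,\epsilon)$ be the least $m$ for which such a tester exists. We write $N(x)$ and $N'(x)$ for the numbers of visits of the two trajectories to $x$ at times $0,\dots,m-1$.

## 3 Reference Estimates

The two chains can be compared only at states that both trajectories visit often. We begin with two lemmas about these states.

The first says that visit counts vary slowly along the edges of the chain. Bounds of this kind in terms of effective resistance are classical [Kahn et al. 2000]. We also need a version weighted by the trajectory's own transitions. For an integer $k\ge1$, define the ramp

$$
\phi_k(j)=\min\{1,\ (j-2k)_+/k\},
$$

which equals $0$ for $j\le2k$ and $1$ for $j\ge3k$.

**Lemma 3.1** (Smoothness of visits). *Run a symmetric chain $P$ forever from any state, and let $N_t$ count its visits before time $t$. Fix $x\ne y$ with $P(x,y)>0$, and let*

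$$
D(x,y)=\sup_t\big|\phi_k(N_t(x))-\phi_k(N_t(y))\big| .
$$

*Let $F(x,y)$ be the number of transitions to $y$ among the first $2k$ transitions from $x$. Then*

$$
\mathbb E\,D(x,y)^2\le\frac{50}{k\,q(x,y)},\qquad
\mathbb E\big[F(x,y)D(x,y)^2\big]\le201\,\frac{P(x,y)}{q(x,y)} .
$$

*Proof.* We drop the arguments $(x,y)$ from $D$, $F$ and $q$. If the chain starts outside the communicating class of $x$ and $y$, then $D=0$. Otherwise, record its successive visits to $\{x,y\}$ as $s_1,s_2,\dots$, with $+1$ for $x$ and $-1$ for $y$. This is a Markov chain that changes sign with probability $q$. Let $S_j=s_1+\dots+s_j$.

Within $6k$ recorded visits, one of the two counts reaches $3k$. From then on, the difference between the two ramps cannot increase. Since $\phi_k$ is $(1/k)$-Lipschitz,

$$
D\le\min\Big\{1,\ \max_{j\le6k}|S_j|/k\Big\}.
$$

The process $L_j=s_{j+1}-s_1+2qS_j$ is a centred martingale whose increments have variance at most $4q$. Doob's inequality gives $\mathbb E\max_{j\le6k}L_j^2\le96kq$. Using $|S_j|\le(|L_j|+2)/(2q)$, we obtain

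$$
\mathbb ED^2\le\min\Big\{1,\ \frac{48}{kq}+\frac2{(kq)^2}\Big\}\le\frac{50}{kq}.
$$

Next, let $\bar F$ count those of the first $2k$ visits to $x$ that are followed by a sign change. It is binomial with mean $a=2kq$. Given the sequence $(s_j)$, which determines $D$, each passage from $x$ to $y$ is a single transition with probability $P(x,y)/q$. Hence $\mathbb E[FD^2]=\frac{P(x,y)}q\,\mathbb E[\bar FD^2]$. Finally, $\bar F\le2a+(\bar F-a)^2/(4a)$ and $D\le1$, so

$$
\mathbb E[\bar FD^2]\le2a\,\mathbb ED^2+\tfrac14\le201 .\qquad\square
$$

The second lemma is the core of the argument.

**Lemma 3.2** (Overlap of two trajectories). *Let $k\ge1$ be an integer and $m\ge10^{13}nk$. Take two independent trajectories of length $m$ of the same symmetric chain $P$, from the same state. Let $\mathcal R$ be the set of states that each of them visits at least $2k$ times. With probability at least $0.9$,*

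$$
|\mathcal R|\ge\sqrt n\qquad\text{or}\qquad\lambda(\mathcal R)\le10^5\,\frac{\sqrt n}k .\tag{2}
$$

*Proof.* Set $1/(1-\gamma)=10^{12}nk$ and $\beta=1/100$. Let $u(x)$ be the probability that (2) fails for two independent *discounted* trajectories from $x$. In this proof, $N$ and $N'$ are their visit counts.

Property (2) is preserved when visits are added. Since $\mathbb P(T\ge m)\le e^{-10}$, it is enough to prove $u(x)\le0.095$ for all $x$. Define

$$
\theta(x)=k/g(x),\qquad U_x=\{y:\ h(x,y)\ge1-\beta\}.
$$

We have $x\in U_x$, and $\theta(x)\le10^{-12}$ by (1). Call $x$ *good* if $|U_x|\ge2\sqrt n$ or $\lambda(U_x)\le\sqrt n/k$.

*Step 1: if $x$ is good, then $u(x)\le9\beta$.* Call $y$ *poor* if $\min\{N(y),N'(y)\}<3k$. For $y\in U_x$, we have $\mathbb P(N(y)<3k)\le\beta+3k/g(y)\le2\beta$. So $y$ is poor with probability at most $4\beta$.

Suppose that $|U_x|\ge2\sqrt n$. By Markov's inequality, with probability at least $1-8\beta$, at most half of $U_x$ is poor. Then $|\mathcal R|\ge\sqrt n$.

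Suppose now that $|U_x|<2\sqrt n$. There is a function $\psi$ supported on $U_x$ with $\|\psi\|=1$ and $\mathcal E_P(\psi)\le2\sqrt n/k$. Replacing it by $|\psi|$, we may take $\psi\ge0$. Let $w=\phi_k(N)\phi_k(N')$ and $f=\psi w$, so that $f$ is supported on $\mathcal R$.

With probability at least $1-8\beta$, the poor states carry at most half of the mass of $\psi^2$, and then $\|f\|^2\ge1/2$. For all $y,z$,

$$
|f(y)-f(z)|\le|\psi(y)-\psi(z)|+\min\{\psi(y),\psi(z)\}\,|w(y)-w(z)| .
$$

Lemma 3.1 and $P\le q$ give $P(y,z)\,\mathbb E(w(y)-w(z))^2\le200/k$. Consequently,

$$
\mathbb E\,\mathcal E_P(f)\le2\,\mathcal E_P(\psi)+\frac{400}k\Big(\sum_y\psi(y)\Big)^2\le\frac{4\sqrt n+400|U_x|}k\le\frac{804\sqrt n}k .
$$

By Markov's inequality and a union bound, with probability at least $1-9\beta$ we have $\lambda(\mathcal R)\le804\sqrt n/(\beta k)$. This implies (2).

*Step 2: if $x$ is not good, there is a state $y$ such that*

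$$
g(y)\ge(1+\beta/2)\,g(x)\qquad\text{and}\qquad u(x)\le u(y)+6\sqrt{\theta(x)} .\tag{3}
$$

Write $\theta=\theta(x)$. Run the chain forever from $x$ and cut it into cycles. In cycle $i$, the chain runs until it leaves $U_x$, at time $\sigma_i$ and state $Y_i$. It then runs until it returns to $x$, at time $\tau_i$. The cycles are i.i.d. Let $\nu$ be the law of $Y_1$, and let $\kappa=1-\mathbb E\gamma^{\tau_1}$.

The expected number of visits to $x$ before $\tau_1$ is at most $1/\lambda(U_x)<k/\sqrt n$. Splitting the discounted visits at $\tau_1$ gives $g(x)\le k/\sqrt n+(1-\kappa)g(x)$. Therefore

$$
\kappa\le\theta/\sqrt n,\qquad\mathbb P(T<\sigma_i)\le1-(1-\kappa)^i\le i\kappa .\tag{4}
$$

Let $V=\{y\notin U_x:\ h(y,x)\ge1-\beta/2\}$. We have $1-\kappa\le\mathbb E\gamma^{\tau_1-\sigma_1}=\sum_y\nu(y)h(y,x)$. By Markov's inequality, $\nu(V^c)\le2\kappa/\beta\le\sqrt\theta$, so $V$ is not empty. By (1), every $y\in V$ satisfies

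$$
g(y)=g(x)\frac{h(y,x)}{h(x,y)}\ge g(x)\,\frac{1-\beta/2}{1-\beta}\ge(1+\beta/2)\,g(x).
$$

We now look for an exit state shared by the two trajectories. Use primes for the second one, set $J=\lceil\sqrt{n/\theta}\,\rceil$, and define the weighted number of collisions

$$
W=\frac1{J^2}\sum_{i,j\le J}\frac{\mathbb 1(Y_i=Y'_j)}{\nu(Y_i)} .
$$

Each summand has conditional mean $1$ given $Y_i$, and also given $Y'_j$. The summands are thus uncorrelated. Each has second moment at most $n$, so $\mathbb E|W-1|\le\sqrt n/J$.

Let $\mathcal F$ be the event that (2) fails. Condition on $Y_i=Y'_j=y$, $\sigma_i\le T$ and $\sigma'_j\le T'$. The parts of the two trajectories from times $\sigma_i$ and $\sigma'_j$ onwards are then independent discounted trajectories from $y$. On $\mathcal F$, property (2) fails for these parts as well. Hence

$$
\begin{aligned}
\mathbb P(Y_i=Y'_j=y,\ \mathcal F)\le{}&\nu(y)^2u(y)+\nu(y)\,\mathbb P(Y_i=y,\ T<\sigma_i)\\
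&+\nu(y)\,\mathbb P(Y'_j=y,\ T'<\sigma'_j).
\end{aligned}
$$

Divide by $\nu(y)$, sum over $y$, and average over $i,j$. With (4), this gives $\mathbb E[W\mathbb 1_{\mathcal F}]\le\sum_y\nu(y)u(y)+2J\kappa$. It follows that

$$
u(x)\le\mathbb E[W\mathbb 1_{\mathcal F}]+\mathbb E|W-1|\le\max_{y\in V}u(y)+\nu(V^c)+2J\kappa+\frac{\sqrt n}J .
$$

The last three terms are at most $\sqrt\theta$, $4\sqrt\theta$ and $\sqrt\theta$. This proves (3).

*Step 3: iteration.* Apply (3) repeatedly. Since $g$ increases strictly, we reach a good state after finitely many steps. Each step divides $\theta$ by at least $1+\beta/2$, so

$$
u(x)\le9\beta+6\cdot10^{-6}\sum_{i\ge0}(1+\beta/2)^{-i/2}\le0.09+6\cdot10^{-6}\cdot600<0.095 .\qquad\square
$$

### 3.1 Algorithm and analysis

We use the standard representation of a trajectory by stacks [Billingsley 1961]. Each state $x$ holds an infinite stack of independent draws from $P(x,\cdot)$, and the $j$-th transition from $x$ reads the $j$-th entry. The second trajectory has its own stacks, drawn from $Q$.

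Fix an integer $k$, and let the tester draw independent Poisson variables $K_x,K'_x$ of mean $k$. Let $A(x,y)$ count the occurrences of $y$ among the first $K_x$ entries of the $P$-stack at $x$. Define $B(x,y)$ in the same way from $K'_x$ and the $Q$-stack. Up to normalisation, the rows of $A$ and $B$ are MLEs of the rows of $P$ and $Q$. The entries of $A$ and $B$ are independent Poisson variables, with means $kP$ and $kQ$. They are defined for every row, although the tester observes only some rows.

We define the following matrices entrywise, with $0/0=0$:

$$
\begin{aligned}
&\mu=k(P+Q),&&\delta=\frac{P-Q}{P+Q},&&\chi=\mu\delta^2,\qquad\zeta=\chi\min\{1,\mu\},\\
&M=A+B,&&\widehat\chi=\frac{(A-B)^2}M,&&Z=\widehat\chi-\mathbb 1(M>0).
\end{aligned}
$$

Thus $M$ and $\widehat\chi$ are the plug-in estimates of $\mu$ and $\chi$, and $Z$ is the bias-corrected statistic of Chan et al. [2014].

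These matrices control the distance. Since $\mu$ is symmetric with row sums $2k$,

$$
2k\,f^\top\big(I-\sqrt{P\circ Q}\big)f=\tfrac12\mathcal E_\mu(f)+k\sum_{x,y}\Big(\sqrt{P(x,y)}-\sqrt{Q(x,y)}\Big)^2f(x)f(y).
$$

Entrywise, $k(\sqrt P-\sqrt Q)^2\le\chi$. So every $f$ satisfies

$$
\begin{aligned}
2k\operatorname{Dist}(P,Q)\,\|f\|^2&\le\tfrac12\mathcal E_\mu(f)+|f|^\top\chi\,|f|\\
&\le\tfrac12\mathcal E_\mu(f)+\sum_x\chi(x,\mathcal X)f(x)^2 .
\end{aligned}\tag{5}
$$

A single function $f$ with a small right-hand side certifies that the chains are close. The algorithm looks for such a function. As in safe policy improvement [Laroche et al. 2019; Simão et al. 2020], a count threshold decides where the estimates are trusted. Let

$$
\mathcal S=\{x:\min\{N(x),N'(x)\}\ge2k\},\qquad\mathcal R=\{x:\min\{N(x),N'(x)\}\ge4k\}.
$$

Let $w=\phi_k(N)\phi_k(N')$, which equals $1$ on $\mathcal R$ and $0$ outside $\mathcal S$. For $f$ supported on $U$, define

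$$
\widehat{\mathcal E}_U(f)=\sum_{x\in U}\sum_{y\in\mathcal X}M(x,y)\big(f(x)-f(y)\big)^2 .
$$

Directly from this definition,

$$
\sum_{x\in U}f(x)^2M(x,U^c)\le\widehat{\mathcal E}_U(f),\qquad
\mathcal E_M(f)=\widehat{\mathcal E}_U(f)+\sum_{x\in U}f(x)^2M(U^c,x).\tag{6}
$$

**Algorithm.** Given constants $C_1$ and $C_2\ge21$, set $k=\lceil C_2\sqrt n/\epsilon\rceil$ and $m=2\cdot10^{13}nk$.

1. If some $K_x$ or $K'_x$ exceeds $2k$, reject. Otherwise, the rows of $A$ and $B$ indexed by $\mathcal S$ are observed.
2. *Small overlap.* If $|\mathcal R|<\sqrt n$, accept if and only if some $f\ne0$ supported on $\mathcal R$ satisfies
$$
\widehat{\mathcal E}_{\mathcal R}(f)+\sum_x\widehat\chi(x,\mathcal X)f(x)^2\le C_1\sqrt n\,\|f\|^2 .
$$
3. *Large overlap.* If $|\mathcal R|\ge\sqrt n$, accept if and only if
$$
\widehat{\mathcal E}_{\mathcal S}(w)\le C_1n\qquad\text{and}\qquad w^\top Zw\le C_1n .
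$$

Step 2 is a smallest-eigenvalue computation, so the algorithm runs in polynomial time.

The sets $\mathcal R$ and $\mathcal S$ and the function $w$ depend on the same data as $A$ and $B$. We therefore need bounds that hold for all sets and functions at once.

**Lemma 3.3** (Uniform bounds on the estimates). *Let $P$ and $Q$ be symmetric, and let $k\ge21\sqrt n$. With probability at least $0.95$, all $K_x,K'_x$ are at most $2k$ and the following hold.*

*(a) For all $f$, $\ \mathcal E_M(f)\lesssim\mathcal E_\mu(f)+\sqrt n\|f\|^2$ and $\mathcal E_\mu(f)\lesssim\mathcal E_M(f)+\sqrt n\|f\|^2$.*

*(b) For all $U$ and $x\in U$, $\ M(U^c,x)\lesssim M(x,U^c)+|U|+\sqrt n$.*

*(c) For all disjoint $U,V$, $\ M(V,U)\lesssim M(U,V)+n$.*

*(d) For all $x$, $\ \chi(x,\mathcal X)\lesssim\widehat\chi(x,\mathcal X)+\sqrt n$. If $P=Q$, then also $\widehat\chi(x,\mathcal X)\lesssim M(x,U^c)+|U|+\sqrt n$ for all $U$.*

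*(e) For all $f:\mathcal X\to[0,1]$, $\ f^\top\zeta f\lesssim(f^\top Zf)_++\mathcal E_M(f)+n$. If $P=Q$, then also $|f^\top Zf|\lesssim\mathcal E_M(f)+n$.*

*Proof.* Let $\ell=\log(1000n)\le7\sqrt n$. We use repeatedly that $\mathbb Ee^{Y}\le1$ implies $\mathbb P(Y\ge s)\le e^{-s}$. A Poisson variable of mean $k$ exceeds $2k$ with probability at most $e^{-k/3}\le e^{-\ell}$. So the first claim fails with probability at most $0.002$.

*(a)* For $x\ne y$, let $\Pi_{xy}$ be the orthogonal projection onto the vector $\mathbb 1_x-\mathbb 1_y$, so that $f^\top\Pi_{xy}f=\frac12(f(x)-f(y))^2$. For either sign,

$$
\log\mathbb E\,e^{\pm M(x,y)\Pi_{xy}}=(e^{\pm1}-1)\,\mu(x,y)\,\Pi_{xy}.
$$

By Fact 2.2, except with probability $0.002$, all $f$ satisfy

$$
(1-e^{-1})\,\mathcal E_\mu(f)-2\ell\|f\|^2\le\mathcal E_M(f)\le(e-1)\,\mathcal E_\mu(f)+2\ell\|f\|^2 .
$$

*(b)* Fix $x$. For $y\ne x$, let $\alpha_y=\min\{1,\ M(x,y)-M(y,x)/11\}$. These variables are independent. The two counts in $\alpha_y$ are independent Poisson variables with the same mean $a=\mu(x,y)$, and $\mathbb Ee^{M(y,x)/11}\le e^{a/10}$.

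If $a\le1$, we use $\alpha_y\ge\min\{1,M(x,y)\}-M(y,x)/11$ to get

$$
\mathbb Ee^{-\alpha_y}\le e^{a/10}\big(1-(1-e^{-1})(1-e^{-a})\big)\le e^{0.1a-0.39a}\le1 .
$$

If $a>1$, then $\mathbb Ee^{-\alpha_y}\le e^{-1}+e^{a(0.1-1+1/e)}\le e^{-1}+e^{-1/2}<1$.

So, except with probability $0.001$, we have $\sum_{y\ne x}\alpha_y\ge-\ell$ for every $x$. Since $\alpha_y\le1$, any set $U\ni x$ then satisfies

$$
M(x,U^c)-\tfrac1{11}M(U^c,x)\ge\sum_{y\notin U}\alpha_y\ge-\ell-|U| .
$$

*(c)* The variables $M(U,V)$ and $M(V,U)$ are independent Poisson variables with equal means. As $e^{1/3}-1\le1-e^{-1}$, we have $\mathbb E\exp\big(\frac13M(V,U)-M(U,V)\big)\le1$. A union bound over the $3^n$ pairs proves (c), except with probability $0.001$.

*(d)* For each entry,

$$
\widehat\chi\ge2\delta(A-B)-\delta^2(A+B).
$$

The right-hand side has mean $\chi$. It is linear in $A$ and $B$, with coefficients of absolute value at most $3|\delta|$. The Poisson moment generating function, together with $e^{-z}-1\le-z+z^2$ for $|z|\le1$, gives

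$$
\mathbb Ee^{-\widehat\chi/18}\le\exp\Big(-\frac\chi{18}+\frac{9\chi}{18^2}\Big)=e^{-\chi/36}.
$$

Hence $\chi(x,\mathcal X)\le2\widehat\chi(x,\mathcal X)+36\ell$ for all $x$, except with probability $0.001$.

Now let $P=Q$. Given $M$, each entry $A-B$ is a sum of $M$ independent uniform signs. The standard sub-Gaussian bound gives $\mathbb E[e^{\widehat\chi/4}\mid M]\le\sqrt2$ when $M>0$. Let

$$
v(x)=|\{y:M(x,y)>0\}| .
$$

Then $\widehat\chi(x,\mathcal X)\le2v(x)+4\ell$ for all $x$, except with probability $0.001$. It remains to note that $v(x)\le|U|+M(x,U^c)$.

*(e)* Given $M$, each entry $A-B$ is a sum of $M$ independent signs of mean $\delta$. Write these signs as $\delta+\eta_i$. Then $Z=\Gamma+\xi$, where both terms vanish if $M=0$, and otherwise

$$
\Gamma=(M-1)\delta^2+2\delta\,\frac{M-1}M\sum_i\eta_i,\qquad\xi=\frac1M\sum_{i\ne j}\eta_i\eta_j .
$$

Distinct entries are independent. We treat $\Gamma$ and $\xi$ in turn.

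For $\Gamma$, Hoeffding's lemma gives $\mathbb E[e^{-\Gamma/4}\mid M]\le\exp(-(M-1)_+\delta^2/8)$. If $\mu>0$, write $M$ as a sum of $r=\lceil\mu\rceil$ independent Poisson variables of mean $\mu/r\le1$. Each is at least $2$ with probability at least $(\mu/r)^2/6$, and $(M-1)_+$ is at least the number of those that are. Using $1-e^{-\delta^2/8}\ge\delta^2/16$ and $\mu^2/r\ge\frac12\mu\min\{1,\mu\}$, we get

$$
\mathbb Ee^{-\Gamma/4}\le\exp\Big(-\frac{\delta^2}{16}\cdot\frac{\mu^2}{6r}\Big)\le e^{-\zeta/192}.
$$

Take a union bound over the $4^n$ pairs of sets. Except with probability $0.001$, we have $\zeta(U,V)/48-\Gamma(U,V)\le40n$ for all $U,V$. A bilinear form on $[0,1]^n\times[0,1]^n$ attains its maximum at a pair of vertices. Thus

$$
f^\top\Gamma f\ge\tfrac1{48}f^\top\zeta f-40n\qquad\text{for all }f:\mathcal X\to[0,1].\tag{7}
$$

For $\xi$, condition on $M$. The entries are then independent and centred, have variance at most $2\cdot\mathbb 1(M>0)$, and satisfy $|\xi|\le4M$. We have

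$$
f^\top\xi f=\tfrac12\sum_x\xi(x,\mathcal X)f(x)^2+\tfrac12\sum_y\xi(\mathcal X,y)f(y)^2-\tfrac12\mathcal E_\xi(f),\tag{8}
$$

and the last term is at most $2\mathcal E_M(f)$ in absolute value.

In the first sum, only rows with $v(x)>0$ matter, and we restrict to them. Let $\bar f(x)$ be the average of $f(y)^2$ over the $v(x)$ states $y$ with $M(x,y)>0$. By Jensen's inequality,

$$
v(x)\big(f(x)^2-\bar f(x)\big)^2\le4\sum_yM(x,y)\big(f(x)-f(y)\big)^2 .
$$

Write $f^2=(f^2-\bar f)+\bar f$. Apply $|ab|\le a^2/v+vb^2/4$ to the first part, and exchange the order of summation in the second. This yields

$$
\Big|\sum_x\xi(x,\mathcal X)f(x)^2\Big|\le\mathcal E_M(f)+\sum_x\frac{\xi(x,\mathcal X)^2}{v(x)}+\sum_y\Big|\sum_{x:\,M(x,y)>0}\frac{\xi(x,\mathcal X)}{v(x)}\Big| .
$$

The last two terms do not depend on $f$. The first of them has mean at most $2n$. In the second, the variances of the inner sums add up to at most $\sum_xv(x)\cdot2/v(x)\le2n$. By Cauchy–Schwarz, its mean is at most $\sqrt2\,n$.

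The same argument, applied to columns, bounds the second sum in (8). By Markov's inequality, except with probability $0.01$,

$$
|f^\top\xi f|\le3\,\mathcal E_M(f)+400n\qquad\text{for all }f:\mathcal X\to[0,1].
$$

With (7), this proves the first claim of (e). The second follows because $\Gamma=0$ when $P=Q$.

The failure probabilities add up to less than $0.05$. $\square$

**Theorem 3.4** (Closeness testing with an estimated reference). *There are absolute constants $C_1,C_2$ such that the following holds for all $n\ge2$, all $\epsilon\in(0,1]$, all symmetric $P,Q$, and every common initial state. The algorithm accepts with probability at least $0.8$ if $P=Q$. It rejects with probability at least $0.95$ if $\operatorname{Dist}(P,Q)\ge\epsilon$. In particular,*

$$
m^*(n,\epsilon)\lesssim n^{3/2}/\epsilon .
$$

*Proof.* We choose $C_1$ first, independently of $C_2$, and then $C_2$.

*Equal chains.* Let $P=Q$. Let $D,F$ and $D',F'$ be the variables of Lemma 3.1 for the two trajectories, extended forever by reading the stacks. When all $K_x,K'_x$ are at most $2k$, we have $A\le F$ and $B\le F'$ on the communicating class of the initial state. Outside that class, $w=0$. So $\mathcal E_M(w)\le\Sigma$, where

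$$
\Sigma=2\sum_{x\ne y:\ P(x,y)>0}(F+F')(x,y)\,\big(D^2+D'^2\big)(x,y).
$$

By independence and Lemma 3.1, $\mathbb E[F'D^2]\le2kP\cdot50/(kq)=100P/q$, and likewise for $\mathbb E[FD'^2]$. The other two products have mean at most $201P/q$. Fact 2.1 then gives $\mathbb E\Sigma\lesssim n$.

Hence, with probability at least $0.8$, three things hold together: $\Sigma\lesssim n$, the conclusions of Lemma 3.3, and the conclusion of Lemma 3.2 with $2k$ in place of $k$. We work on this event.

If $|\mathcal R|\ge\sqrt n$, then $\widehat{\mathcal E}_{\mathcal S}(w)\le\mathcal E_M(w)\lesssim n$, and (e) gives $|w^\top Zw|\lesssim n$.

If $|\mathcal R|<\sqrt n$, Lemma 3.2 provides a unit vector $f$ supported on $\mathcal R$ with $\mathcal E_\mu(f)=2k\,\mathcal E_P(f)\lesssim\sqrt n$. By (a), $\widehat{\mathcal E}_{\mathcal R}(f)\le\mathcal E_M(f)\lesssim\sqrt n$. By (d) with $U=\mathcal R$, and (6),

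$$
\sum_x\widehat\chi(x,\mathcal X)f(x)^2\lesssim\widehat{\mathcal E}_{\mathcal R}(f)+|\mathcal R|+\sqrt n\lesssim\sqrt n .
$$

None of the implied constants depends on $k$. A large enough absolute constant $C_1$ therefore makes the algorithm accept in both cases. We fix it, and let implied constants depend on it from now on.

*Distant chains.* Let $\operatorname{Dist}(P,Q)\ge\epsilon$. Suppose that the conclusions of Lemma 3.3 hold and that the algorithm accepts. We show that $k\epsilon\lesssim\sqrt n$.

If $|\mathcal R|<\sqrt n$, let $f$ be a unit vector that passes step 2. By (6) and (b),

$$
\mathcal E_M(f)\lesssim\widehat{\mathcal E}_{\mathcal R}(f)+|\mathcal R|+\sqrt n\lesssim\sqrt n .
$$

Then (a) gives $\mathcal E_\mu(f)\lesssim\sqrt n$, and (d) gives $\sum_x\chi(x,\mathcal X)f(x)^2\lesssim\sqrt n$. Inequality (5) yields $k\epsilon\lesssim\sqrt n$.

If $|\mathcal R|\ge\sqrt n$, apply (c) with $U=\{w^2>s\}$ and $V=\mathcal S^c$, and integrate over $s\in(0,1)$:

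$$
\sum_xw(x)^2M(\mathcal S^c,x)\lesssim\sum_xw(x)^2M(x,\mathcal S^c)+n .
$$

With (6) and the first condition of step 3, this gives $\mathcal E_M(w)\lesssim n$. With (e) and the second condition, we get $w^\top\zeta w\lesssim n$.

Now take $f=(2w-1)_+$, and let $U$ be its support. Since $f=1$ on $\mathcal R$, we have $n\le\sqrt n\|f\|^2$. Since $\mathcal E_M(f)\le4\mathcal E_M(w)$, part (a) gives

$$
\mathcal E_\mu(f)\lesssim n+\sqrt n\|f\|^2\lesssim\sqrt n\|f\|^2 .
$$

Since $w>1/2$ on $U$, we also have $\zeta(U,U)\le4w^\top\zeta w\lesssim n$.

Entrywise, $\chi\le\zeta+\sqrt\zeta$. Indeed, $\chi=\zeta$ when $\mu\ge1$, and $\chi^2=\mu^2\delta^4\le\zeta$ otherwise. By Cauchy–Schwarz,

$$
f^\top\chi f\le\zeta(U,U)+\sqrt{\zeta(U,U)}\,\|f\|^2\lesssim\sqrt n\|f\|^2 .
$$

Inequality (5) again yields $k\epsilon\lesssim\sqrt n$.

In both cases, the implied constant does not depend on $C_2$. For $C_2$ large enough, this contradicts $k\epsilon\ge C_2\sqrt n$. So the algorithm rejects whenever the conclusions of Lemma 3.3 hold. $\square$

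### 3.2 Theorem 3.4 discussion

The bound can be read as a product of three factors. A trajectory of length $m$ is expected to return to its start at least about $m/n$ times. If the region it reliably covers is easy to leave, a fraction of order at least $\epsilon$ of these returns lead to an exit. Two trajectories need about $\sqrt n$ exits each before they share one. This gives $(m/n)\,\epsilon\gtrsim\sqrt n$.

As in Simão et al. [2020], accuracy is governed by a number of independent trajectories from a common state. Here those trajectories are the cycles in Lemma 3.2. Their concentration lemma controls the whole visit distribution in $L_1$, which takes a number of trajectories linear in the size of the space. We need only a collision, which takes the square root. One collision may not be enough, but the shared exit state typically has a larger discounted sum of visits $g$. This is why the iteration ends, and why its errors sum without a logarithm.

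The test does not try to learn either chain. It may leave most states unvisited, and for constant $\epsilon$ it estimates each row from only $O(\sqrt n)$ transitions. We have not optimised the constants, and those in the proof are far too large for practical use.

## 4 Hardness Analysis

We first show that the rate in Theorem 3.4 is optimal. We then examine the assumptions of Section 2.2.

### 4.1 A matching lower bound

**Theorem 4.1** (Lower bound). *Let $n\ge33$, $\epsilon\in(0,1]$ and $r=\lfloor(n-1)/2\rfloor$. Then*

$$
m^*(n,\epsilon)>\frac{r^{3/2}}{4\epsilon}.
$$

*Proof.* Let $o$ be the initial state, and call the other states leaves. The *star* on a set of $r$ leaves moves from $o$ to each of them, and from each of them to $o$, with probability $\epsilon/r$. Otherwise it stays in place. The *shuffle* on a set of at least two states jumps to a uniformly chosen other state of that set. Both are symmetric.

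Choose disjoint sets $U,U'$ of $r$ leaves uniformly at random.

- Let $P$ be the star on $U$, together with the shuffle on all the other leaves.
- Let $Q$ be the star on $U'$, together with the shuffle on $U$. If a leaf remains, $Q$ fixes it.

The only entry where both $P$ and $Q$ are positive can be $(o,o)$, where both equal $1-\epsilon$. Hence $\operatorname{Dist}(P,Q)=\epsilon$. We compare the data generated by the random pair $(P,P)$ with the data generated by the random pair $(P,Q)$.

Both can be produced from two independent trajectories of an abstract star with leaves $1,\dots,r$. In the first case, both trajectories are relabelled by the same uniformly random injection into the leaves. In the second, they are relabelled by two uniformly random injections with disjoint images.

Suppose that the abstract trajectories share no leaf. In both cases, the visited leaves then receive distinct, uniformly random labels. So the total variation distance between the two laws of the data is at most the probability of a shared leaf. This is at most $rp^2$, where $p$ is the probability that one trajectory visits a given leaf.

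With $b=1-\epsilon-\epsilon/r\in[-1/r,1)$, the star is at $o$ at time $t$ with probability $\frac1{r+1}+\frac r{r+1}b^t$. Also $\sum_{t<m}b^t\le1/\epsilon$. Therefore

$$
p\le\frac\epsilon r\sum_{t<m}\mathbb P(X_t=o)\le\frac{\epsilon m}{r^2}+\frac1r .
$$

If $m\le r^{3/2}/(4\epsilon)$, then $r\ge16$ gives $p\le1/(2\sqrt r)$. The total variation distance is then at most $1/4$. A valid tester needs it to be at least $1/3$. $\square$

Reducibility is not essential here. Mixing each matrix with a vanishing amount of the uniform chain makes it irreducible and aperiodic. It changes the distance and the law of the data by arbitrarily little.

Theorem 4.1 also separates trajectories from independent data. Suppose that we could draw independent transitions from the distributions $P/n$ and $Q/n$ on $\mathcal X^2$. Their squared Hellinger distance is

$$
1-\tfrac1n\,\mathbb 1^\top\sqrt{P\circ Q}\,\mathbb 1\ \ge\ \operatorname{Dist}(P,Q).
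$$

Daskalakis, Kamath and Wright [2018] test equality against squared Hellinger distance $\epsilon$, on a domain of size $L$, with $O(\min\{L^{2/3}/\epsilon^{4/3},\,L^{3/4}/\epsilon\})$ samples. So $O((n/\epsilon)^{4/3})$ independent transitions suffice. This is of smaller order than $n^{3/2}/\epsilon$ whenever $\epsilon\gg n^{-1/2}$.

### 4.2 Role of the assumptions

**Proposition 4.2** (Unsolvable relaxations). *Let $n\ge5$. Even for $\epsilon=1$, no finite trajectory length suffices after any one of the following changes to the problem:*

1. *the initial states may differ;*
2. *the chains may be arbitrary stochastic matrices;*
3. *the tester must accept whenever $\operatorname{Dist}(P,Q)=0$.*

*Proof.* Number the states $1,\dots,n$.

(1) Start the trajectories at states $1$ and $2$. Let $P$ fix state $1$ and shuffle the others. Let $Q$ swap $1$ and $3$ and fix the others. Then $\operatorname{Dist}(P,Q)=1$. Both trajectories are constant, exactly as when $P=Q=I$.

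(2) Start at state $1$. Under the null, state $1$ jumps to a uniformly chosen other state, and all other states are absorbing. Under the alternative, draw distinct $y,y'\ne1$ uniformly. Let $P$ send every state to $y$, and let $Q$ send every state to $y'$. Then $\operatorname{Dist}(P,Q)=1$. The two laws of the data are at total variation distance $1/(n-1)<1/3$.

(3) Start at state $1$, take $P=I$, and let $Q$ swap $1$ and $2$. If $Q$ fixes the remaining states, the distance is $0$. If it shuffles them, the distance is $1$. The data are the same in both cases. $\square$

Item 3 also rules out the tolerant problem of distinguishing $\operatorname{Dist}\le\epsilon_1$ from $\operatorname{Dist}\ge\epsilon_2$, for every $0\le\epsilon_1<\epsilon_2\le1$.

## 5 Conclusion

We studied closeness testing for symmetric Markov chains when neither transition matrix is known. With one trajectory of each chain from a common arbitrary state, the optimal length is $\Theta(n^{3/2}/\epsilon)$. The test uses estimates on the states that both trajectories visit often, and an argument based on discounted visits shows that these states are enough.

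Our results are for a fixed confidence level. The usual amplification by repetition is unavailable, because the two trajectories do not restart from a common state, and we have not determined the dependence on the error probability. It also remains to find which classes between symmetric and arbitrary chains admit a test. Reversible chains with a lower bound on their stationary probabilities are a natural next case.
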